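# Variable-Length Stop-Feedback Coding over the Gaussian Channel: An Improved Achievability Bound and Its Third-Order Optimality with Costly Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stop signal lets a code adapt its length to the noise, but every use of the feedback link takes time. We give a non-asymptotic achievability bound for variable-length stop-feedback codes that allows arbitrary decoding times and charges $c\ge0$ channel uses per feedback signal. For the Gaussian channel with $c=0$, it is strictly better than the bound of Papoutsidakis, Piechocki, and Doufexi when both start decoding at the second symbol. For fixed $c>0$, fixed error probability $\epsilon\in(0,1)$, and an expected energy constraint, we prove a converse that matches our bound to third order. The largest number of messages at average total length $l$ satisfies

$$\log M^*=NC-\kappa\sqrt{2cC}\,(NV)^{1/4}-\Big(\frac34-\frac{cC}{12}\Big)\log N+O(\sqrt{\log N}),$$

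where $N=l/(1-\epsilon)$, $C$ is the capacity, $V$ is the dispersion, and $\kappa\approx1.440$.

## I. Introduction

Low-latency links often send redundancy in increments until the receiver acknowledges the packet. Frequent feedback avoids unnecessary redundancy but occupies the link. This paper studies the best rate that can be obtained when both effects are counted.

Without feedback, the logarithm of the optimal code size falls short of its first-order term by an amount proportional to the square root of the blocklength [2]. With free stop feedback, $\log M\ge lC/(1-\epsilon)-\log l+O(1)$ is achievable, as shown in [3] for discrete channels and in [4] for the Gaussian channel. With full feedback, the exact logarithmic term for discrete channels with positive transition probabilities follows from [5], [6]. A fixed number of decoding times is considered in [7], where the backoff is of order $\sqrt l$ up to an iterated logarithm. Decoding times are optimized numerically in [8], [9]. The non-asymptotic bounds of [11], [12] count the feedback symbols, for rounds of equal length and noisy feedback.

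For variable-length stop-feedback (VLSF) codes, Papoutsidakis, Piechocki, and Doufexi [1] derive an achievability bound from minimum distance decoding and specialize it to the Gaussian channel. They assume instantaneous feedback and ask how to choose the decoding times when feedback uses are added to the blocklength. In [10], this question is treated numerically for the decoding time distribution of [1]. To our knowledge, no second-order expansion with a matching converse has been published for this problem.

This work gives an achievability bound for arbitrary decoding times and feedback cost. For the Gaussian ensemble, it strictly improves [1, Theorem 2] when both start decoding at the second symbol. With a different ensemble and suitable decoding times, it is optimal to third order among all VLSF codes with an expected energy constraint, for every fixed positive cost. The scheduling part of the problem is the inspection problem of Barlow, Hunter, and Proschan [13], and the density of our decoding times is due to Keller [14]. The new ingredients are a monotonicity property of the distance process, a logarithmic correction to Keller's approximation, and a geometric lower bound on the likelihood of the competing codewords in an arbitrary code.

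Section II fixes the notation and the model. Section III contains the general bound, and Section IV the results for the Gaussian channel. Section V evaluates the constants and Section VI concludes. Three lemmas are proved in the appendices.

## II. Notation and Definitions

Logarithms are natural. Bold letters denote sequences, and $\mathbf x^k=(x_1,\dots,x_k)$. The standard normal density and tail function are $\phi$ and $Q$. Constants in asymptotic statements depend only on the signal-to-noise ratio, $c$, and $\epsilon$. The channel is memoryless, with input alphabet $\mathcal A$ and output alphabet $\mathcal B$.

**Definition 1.** An $(l,M,\epsilon)$ VLSF code with feedback cost $c\ge0$ consists of:

1. A random variable $U$ known to both terminals, independent of the channel and of the message $W$, which is uniform on $\{1,\dots,M\}$.
2. Encoders $X_k=f_k(U,W)$.
3. Integer decoding times $0=n_0<n_1<\cdots$, which may depend on $U$.
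4. A stopping time $J\ge0$ of the filtration $\sigma\{U,\mathbf Y^{n_j}\}$, and an estimate $\hat W=g_\tau(U,\mathbf Y^\tau)$ at time $\tau=n_J$.

These must satisfy $\mathbb E[\tau+cJ]\le l$ and $P(\hat W\ne W)\le\epsilon$.

Here $J$ counts the feedback signals. The decoding times cannot depend on the output, because the transmitter must know when to pause and has so far heard only "continue". The case $c=0$ is the model of [1], and $c=1$ is the question raised there.

## III. General Achievability Bound

The first theorem evaluates the error probability at the stopping time itself.

**Theorem 1.** *Fix $M\ge2$, $c\ge0$, decoding times $n_j$, distance functions $d:\mathcal A^k\times\mathcal B^k\to\mathbb R_{\ge0}$, and thresholds $a_j:\mathcal B^{n_j}\to[-\infty,\infty]$. Let $\mathbf X_1,\dots,\mathbf X_M$ be independent, identically distributed input processes, and let $\mathbf Y$ be the output for $\mathbf X_1$. Define*

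$$d_{m,k}=d(\mathbf X_m^k,\mathbf Y^k),\qquad J_m=\inf\{j\ge1:d_{m,n_j}\le a_j(\mathbf Y^{n_j})\},\qquad \tau_m=n_{J_m},$$

*and assume $\mathbb E[\tau_1]<\infty$. Let*

$$\mathcal R=\{J_2\ge J_1,\ d_{2,\tau_1}>d_{1,\tau_1}\},\qquad p=P(\mathcal R\mid\mathbf X_1,\mathbf Y),\qquad \epsilon_0=1-\mathbb E[p^{M-1}].$$

*For every $\epsilon\in[\epsilon_0,1)$ there is an $(l,M,\epsilon)$ VLSF code with*

$$l\le\frac{1-\epsilon}{1-\epsilon_0}\,\mathbb E[\tau_1+cJ_1].\tag{1}$$

*If the channel has a positive transition density, then*

$$\epsilon_0\le(M-1)\,\mathbb E\left[\frac{P_{\mathbf Y}(\mathbf Y^{\tau_1})}{P_{\mathbf Y|\mathbf X}(\mathbf Y^{\tau_1}|\mathbf X_1^{\tau_1})}\right].\tag{2}$$

*Proof.* Let $U$ contain the $M$ codewords. The decoder stops at the first $n_j$ at which the smallest distance is at most $a_j$, and it outputs a closest codeword. Ties are counted as errors, so by symmetry we may take $W=1$.

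The stopping index is at most $J_1$. The decision is correct exactly when every $m\ge2$ has $J_m\ge J_1$ and $d_{m,\tau_1}>d_{1,\tau_1}$. Given $(\mathbf X_1,\mathbf Y)$, these events are independent and have probability $p$. The success probability is therefore $1-\epsilon_0$.

Add a coin to $U$ that runs this code with probability $(1-\epsilon)/(1-\epsilon_0)$ and sets $J=0$ otherwise. This proves (1).

Outside $\mathcal R$ we have $J_2\le J_1$, so $\epsilon_0\le(M-1)\sum_jP(J_2=j)$. Changing the measure in each term from the law of $(\mathbf X_2,\mathbf Y)$ to that of $(\mathbf X_1,\mathbf Y)$ gives (2). ∎

Stopping at time zero and the change of measure come from [3]. The expression for $\epsilon_0$ is a sequential form of the random coding formula in [2]. Simultaneous threshold crossings are also resolved by the best score in [12].

## IV. The Gaussian Channel

Let $Y_k=X_k+Z_k$ with independent $Z_k\sim\mathcal N(0,1)$, and let $d$ be the squared Euclidean distance. As in [4], codes with signal-to-noise ratio $\gamma>0$ must satisfy

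$$\mathbb E\big[\Vert\mathbf X^\tau\Vert^2\big]\le\gamma\,\mathbb E[\tau].\tag{3}$$

Our codewords also meet the constraint of [1], $\Vert\mathbf X^k\Vert^2/k\to\gamma$, almost surely. That constraint does not restrict any finite prefix, so the converse uses (3). We write

$$C=\tfrac12\log(1+\gamma),\qquad V=\frac{\gamma(\gamma+2)}{2(1+\gamma)^2},\qquad\beta=\frac1{2(1+\gamma)}.$$

### A. A non-asymptotic bound

Let $\Xi/\gamma$ be non-central chi-squared with $k$ degrees of freedom and non-centrality $\nu/\gamma$. Define

$$r_k(v,\nu)=(M-1)\,\mathbb E\big[e^{(v-\Xi)/2}\mid\Xi>v\big].$$

**Theorem 2.** *Fix $M\ge2$, $c\ge0$, $\theta>0$, and decoding times with $n_1\ge2$. Let the input symbols be independent $\mathcal N(0,\gamma)$. Let $J_1$ be the first $j\ge1$ with $r_{n_j}(d_{1,n_j},\Vert\mathbf Y^{n_j}\Vert^2)\le\theta$, and let $r_*$ be the value of the left side at that time. Assume $\mathbb E[\tau_1]<\infty$. Then there is an $\epsilon_0$ with*

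$$\epsilon_0\le\mathbb E[r_*]\qquad\text{and}\qquad\epsilon_0<\frac{\theta}{1+\theta}$$

*such that, for every $\epsilon\in[\epsilon_0,1)$, some $(l,M,\epsilon)$ VLSF code satisfies (1) and (3).*

The proof uses the following lemma, proved in Appendix A. Efron [15] established this property for log-concave summands, which the summands here are not.

**Lemma 1.** *Let $\Xi_1,\Xi_2,\dots$ be the partial sums of independent non-central chi-squared variables with one degree of freedom. For any constants $t_i$, the probability $P(\Xi_i>t_i\text{ for all }i<k\mid\Xi_k=v)$ is nondecreasing in $v$.*

*Proof of Theorem 2.* The non-central chi-squared density is log-concave for $k\ge2$ [16]. Hence $\Xi-v$, given $\Xi>v$, decreases stochastically with $v$, and $r_k$ is nondecreasing in $v$. It is also analytic on $v>0$, and it is constant only if $\Xi$ has a constant hazard rate. It is therefore strictly increasing when $\nu>0$.

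The stopping rule is thus a threshold rule as in Theorem 1, and $r_*<\theta$ almost surely. Constraint (3) holds with equality because $X_k$ is independent of $\{\tau\ge k\}$.

Take $W=1$. Ties have probability zero. Exchanging $\mathbf X_1$ and $\mathbf X_2$ maps the event "output 1 at time $k$" onto "output 2 at time $k$", and it multiplies the joint density by $e^{(d_{1,k}-d_{2,k})/2}$. Consequently,

$$\epsilon_0=(M-1)\,\mathbb E\Big[p^{M-1}\,\mathbb E\big[e^{(d_{1,\tau_1}-d_{2,\tau_1})/2}\mid\mathcal R,\mathbf X_1,\mathbf Y\big]\Big].$$

Fix $(\mathbf X_1,\mathbf Y)$. The law of $d_{2,\tau_1}$ given $\mathcal R$ is the law of $\Xi$ given $\Xi>d_{1,\tau_1}$, reweighted by the conditional probability of no earlier crossing. By Lemma 1 this weight is nondecreasing, so the reweighting can only lower the mean of $e^{-\Xi/2}$. Hence

$$\epsilon_0\le\mathbb E[p^{M-1}r_*]<\theta(1-\epsilon_0),$$

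which gives both claims. ∎

To compare with [1], divide the signals by $\sqrt\gamma$. Given $\mathbf Y^k$, the density of $d_{1,k}$ is proportional to $e^{-v/2}$ times that of $d_{2,k}$. The function $\lambda$ of [1, Theorem 2] is therefore $r_k/(1+r_k)$.

With $c=0$, $n_j=j+1$ for $j\ge1$, and $\theta=\epsilon/(1-\epsilon)$, our $\tau_1$ is the stopping time of [1] started at the second symbol. Its mean is finite, because the stopping statistic is at most $(M-1)e^{-i}$, where $i$ is the information density. For every $\gamma>0$, $M\ge2$, and $\epsilon\in(0,1)$, we obtain

$$l\le\frac{1-\epsilon}{1-\epsilon_0}\mathbb E[\tau_1]<\mathbb E[\tau_1].$$

This gain is modest for small $\epsilon$, although $\theta$ may also be raised as long as $\mathbb E[r_*]\le\epsilon$. The proof accounts for the conditioning on not having stopped earlier, which the fixed-time argument of [1] does not address. We omit the first symbol because $r_1$ is not monotone.

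### B. Optimality with costly feedback

Let $M^*(l,\epsilon)$ be the largest $M$ for which an $(l,M,\epsilon)$ VLSF code with cost $c$ satisfies (3), and let

$$\kappa=\int_{-\infty}^\infty\sqrt{\phi(z)Q(z)}\,dz.$$

**Theorem 3.** *Fix $\gamma>0$, $c>0$, and $\epsilon\in(0,1)$. As $N=l/(1-\epsilon)\to\infty$,*

$$\log M^*(l,\epsilon)=NC-\kappa\sqrt{2cC}\,(NV)^{1/4}-\Big(\frac34-\frac{cC}{12}\Big)\log N+O(\sqrt{\log N}).$$

*The codes of Theorem 1 attain this expansion.*

Put $L=\log M$, $n=L/C$, $s=cC$, and

$$\Psi(\sigma)=\kappa\sqrt{2s\sigma}-\frac s6\log\sigma,\qquad\Lambda=L+\frac34\log n+\Psi(\sqrt{nV}).$$

We show that the least average length for $M$ messages satisfies

$$Cl=(1-\epsilon)\Lambda+O(\sqrt{\log n}).\tag{4}$$

This gives $n=N+O(N^{1/4})$, and solving for $L$ yields the theorem. Note that $\Psi(\sigma)=\Psi(\sqrt{nV})+o(1)$ whenever $\sigma^2=nV+O(n^{0.7})$.

Let $q$ be the density of independent $\mathcal N(0,1+\gamma)$ outputs, and define

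$$\imath_k(\mathbf x,\mathbf y)=\log\frac{P_{\mathbf Y|\mathbf X}(\mathbf y^k|\mathbf x^k)}{q(\mathbf y^k)}=kC+\beta\Vert\mathbf y^k\Vert^2-\tfrac12\Vert\mathbf y^k-\mathbf x^k\Vert^2.$$

We use the Berry–Esseen theorem in the following form. Let $\Sigma$ be a sum of independent variables whose third absolute central moments add up to $O(n)$. Let its mean be $u$ and its variance $v\asymp n$. Then every unit interval has probability $O(n^{-1/2})$. If $\sigma^2\asymp n$ and $|v-\sigma^2|=O(|u-b|+\sqrt n)$, then

$$P(\Sigma<b)=Q\big((u-b)/\sigma\big)+O(n^{-1/2}).\tag{5}$$

Replacing $\sqrt v$ by $\sigma$ is justified by the mean value theorem, since $(1+z^2)\phi(z)$ is bounded.

The next lemma, proved in Appendix B, solves the scheduling problem.

**Lemma 2.** *Let $\sigma\to\infty$, $w_0=3\sigma\sqrt{\log\sigma}$, $w_0\le\mu=O(\sigma^2)$, and $G(u)=Q((u-\mu)/\sigma)$. A grid is a sequence $0=u_0<\dots<u_K$ with $w_0\le u_K-\mu=O(w_0)$. Write $\Delta_j=u_{j+1}-u_j$.*

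*(a) Some grid has $K=O(\sqrt\sigma\log\sigma)$, $u_1\ge\mu-w_0$, $\min_j\Delta_j\to\infty$, and*

$$\sum_{j<K}(\Delta_j+s)G(u_j)\le\mu+\Psi(\sigma)+O(\log\log\sigma).$$

*(b) Let $h\asymp\log\sigma$ and $R\asymp\sqrt\sigma\log^2\sigma$. For any grid, put $h_j=0$ if $j\le R$ and $\Delta_j\le R$, and $h_j=h$ otherwise. Then*

$$\sum_{j<K}(\Delta_j+s)G(u_j+h_j)\ge\mu+\Psi(\sigma)-O(1).$$

The last lemma, proved in Appendix C, holds for arbitrary codewords of the right energy. It shows that the competing codewords are rarely negligible when the true information density is near $L$. We write $P_m$ and $\mathbb E_m$ for conditioning on $W=m$.

**Lemma 3.** *Let $k=n(1+o(1))$ and $\delta\ge1/n$. Let $\mathcal M\subseteq\{1,\dots,M\}$ index vectors $\mathbf x_m\in\mathbb R^k$ with $\Vert\mathbf x_m\Vert^2=n\gamma(1+o(1))$ uniformly. Let $\mathcal S_m$ be the set of $\mathbf y=\mathbf x_m+\mathbf z$ such that*

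$$|\langle\mathbf x_m,\mathbf z\rangle|+\big|\Vert\mathbf z\Vert^2-k\big|\le B\sqrt{n\log n},\qquad|\imath_k(\mathbf x_m,\mathbf y)-L|\le2\log n,$$

$$\sum_{m'\in\mathcal M\setminus\{m\}}e^{\imath_k(\mathbf x_{m'},\mathbf y)}<\delta M.\tag{6}$$

*There is a constant $B_0$, depending only on $\gamma$ and $B$, such that for large $n$*

$$\frac1M\sum_{m\in\mathcal M}P_m(\mathbf Y^k\in\mathcal S_m)\le\frac{\delta\,e^{B_0\sqrt{\log n}}}{\sqrt n}.$$

*Proof of Theorem 3, achievability.* Let $k_1=\lfloor n-n^{2/3}\rfloor$. Draw the first $k_1$ symbols of each codeword uniformly on the sphere of radius $\sqrt{\gamma k_1}$, and the rest independently from $\mathcal N(0,\gamma)$. Apply Theorem 1 with the rule

$$\imath_k\ge b,\qquad b=L+\tfrac34\log n+\log\log n,$$

which is a threshold on the distance.

Let $k\ge k_1$. By rotational symmetry, $\imath_k=\imath_k(\mathbf X_1,\mathbf Y)$ is distributed as a sum of $k$ independent terms of mean $C$. The terms follow two fixed laws with finite exponential moments near zero. The variance of the sum is $k_1V+(k-k_1)\gamma/(1+\gamma)$. Let $\sigma^2=nV+O(n^{2/3})$ be this expression at $k=n$.

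Take the grid of Lemma 2(a) with $\mu=b$. Set $n_j=\lceil u_j/C\rceil$ for $j\le K$, and decode at every symbol after $n_K$. Since $n_1>k_1$, constraint (3) holds with equality, as in Theorem 2. We have

$$C\,\mathbb E[\tau_1+cJ_1]\le\sum_{j\ge0}\big(C(n_{j+1}-n_j)+s\big)P(\imath_{n_j}<b).$$

For $j=0$, the probability differs from $G(0)$ by an exponentially small amount. For $1\le j<K$, (5) bounds it by $G(u_j)+O(n^{-1/2})$, and these terms have total weight $O(\sqrt{n\log n})$. Summation by parts shows that the rounding costs at most $C$.

For $k\ge n_K$, the Chernoff bound with parameter $\vartheta=3\sqrt{\log\sigma}/\sigma$ gives $P(\imath_k<b)\le\sigma^{-4}e^{-\vartheta C(k-n_K)/2}$. The terms $j\ge K$ therefore add $o(1)$. Lemma 2(a) now yields

$$C\,\mathbb E[\tau_1+cJ_1]\le\Lambda+O(\sqrt{\log n}).$$

For large $k_1$, the output density of the spherical input is at most a constant times $q$, uniformly in the output [17, Proposition 2]. By (2) and the bound on unit intervals,

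$$\epsilon_0\le O(M)\,\mathbb E[e^{-\imath_{\tau_1}}]\le O(Me^{-b})\Big(\frac K{\sqrt n}+P(J_1>K)\Big)=O(1/n).$$

Thus (1) gives the upper bound in (4). ∎

*Proof of Theorem 3, converse.*

**Step 1: Reduction.** Let $\alpha=C-\beta\gamma>0$. For the transmitted codeword $\mathbf x$, put $E_k=\Vert\mathbf x^k\Vert^2$ and

$$D_k=\alpha k+\beta E_k=kC+\beta(E_k-k\gamma),\qquad S_k=2\beta\langle\mathbf x^k,\mathbf Z^k\rangle-\beta\gamma(\Vert\mathbf Z^k\Vert^2-k).$$

Then $\imath_k=\imath_k(\mathbf x,\mathbf Y)=D_k+S_k$. For the analysis, the outputs continue after $\tau$.

Let $T=D_\tau+sJ$. Constraint (3) gives $\mathbb E[T]\le Cl$. By conditioning on $U$, it suffices to prove

$$\mathbb E\big[T-\Lambda1\{\hat W=W\}\big]\ge-O(\sqrt{\log n})\tag{7}$$

uniformly over deterministic codes with $\mathbb E[T]<\infty$, with no energy constraint.

The martingale $S_k$ has variance $\beta^2(4E_k+2\gamma^2k)$, whose increments are $O(D_k-D_{k-1})$. Also, $e^{-\imath_k}$ is a martingale of mean one, and $\imath\ge-e^{-\imath}$. For every event $F$, it follows that

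$$\mathbb E_m[S_\tau]=0,\qquad\mathbb E_m[\imath_\tau1_F]\ge-1.\tag{8}$$

The Bhattacharyya coefficient of $\mathcal N(x,1)$ and $\mathcal N(0,1+\gamma)$ gives

$$\mathbb E_m\big[e^{-(\imath_k-\imath_{k-1})/2}\big]\le\zeta:=\Big(\frac{2\sqrt{1+\gamma}}{2+\gamma}\Big)^{1/2}<1.\tag{9}$$

**Step 2: A typical event.** Let $q^\pm$ be the densities of independent centered normal outputs with variance $(1+\gamma)/(1\pm n^{-1/3})$. Let $\bar D_k=\max(D_k,n^{2/3})$. Define $\mathcal G$ by three conditions:

- (G1) $|\langle\mathbf x^k,\mathbf Z^k\rangle|+|\Vert\mathbf Z^k\Vert^2-k|\le B_1\sqrt{\bar D_k\log\bar D_k}$ for all $k$.
- (G2) $\imath_k-\imath_{k'}>3\log n$ whenever $k'+\log^2n\le k\le n^2$.
- (G3) If $\hat W=W$, then $P_{\mathbf Y|\mathbf X}(\mathbf Y^\tau|\mathbf x^\tau)\ge Mn^{-2}\tilde q(\mathbf Y^\tau)$ for each $\tilde q\in\{q,q^+,q^-\}$.

For a large constant $B_1$, normal and chi-squared tail bounds show that (G1) fails at time $k$ with probability $O(\bar D_k^{-4})$. These bounds sum to $O(n^{-2})$. Condition (G2) follows from (9) and a union bound. The decision regions are disjoint, so for each $\tilde q$, (G3) fails with probability at most $n^{-2}\sum_m\tilde q(\hat W=m)\le n^{-2}$. This is the change of measure behind the meta-converse [2]. Altogether, $P(\mathcal G^c)=O(n^{-2})$.

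Choose $w=B_2\sqrt{n\log n}$, with $B_2\ge3\sqrt V$ so large that (G1) implies $|S_k|\le w/2$ whenever $D_k\le2L$. Call a time $k$ *critical* for a message if $|D_k-L|\le w$. Each message has $O(w)$ critical times. On $\mathcal G$, a correct decision requires $D_\tau\ge L-w$, and $D_\tau>L+w$ implies $\imath_\tau\ge\Lambda$.

**Step 3: Unbalanced messages.** For a given message, let $K$ be the first index with $D_{n_K}\ge L+w$. Call the message *balanced* if $K\le n^{0.6}$ and some critical time has $|E_k-k\gamma|\le n^{0.7}$.

If $K>n^{0.6}$, a correct decision on $\mathcal G$ has $J\ge K-O(w)$, and hence $T\ge\Lambda$.

Suppose instead that the energy condition fails. At every critical time, (G1) gives

$$\max_\pm\log\frac{q^\pm(\mathbf Y^k)}{q(\mathbf Y^k)}=\beta n^{-1/3}\big|\Vert\mathbf Y^k\Vert^2-k(1+\gamma)\big|+O(n^{1/3})\ge n^{1/3}.$$

By (G3) and Step 2, every correct decision on $\mathcal G$ has $\imath_\tau\ge\Lambda$. Moreover, $\mathbb E_m[T]\ge\mathbb E_m[\imath_\tau]$ by (8).

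Using (8) again, every unbalanced message satisfies

$$\mathbb E_m[T]\ge\Lambda P_m(\hat W=m,\mathcal G)-1.\tag{10}$$

**Step 4: An ideal cost for a balanced message.** All critical times of a balanced message have $k=n+O(n^{0.7})$ and $E_k=n\gamma+O(n^{0.7})$. Let $B_0$ be the constant of Lemma 3 for the $B$ that (G1) supplies at critical times. Put

$$t=\tfrac34\log n-(B_0+2)\sqrt{\log n},\quad b=L+t,\quad h=t+2\log n,\quad R=n^{1/4}\log^2n.$$

Use the grid $u_j=D_{n_j}$ for $j<K$ and $u_K=L+w$, with $h_j$ as in Lemma 2(b). Define

$$H=\sum_{j<K}(\Delta_j+s)\,1\{u_j<L-w\ \text{ or }\ \imath_{n_j}<b-h_j\}.$$

Let $k_0$ be the last time with $D_{k_0}\le n^{2/3}$, and let $A=\{\tau>k_0,\ |S_{k_0}|\le\sqrt n\}$. Let $k_*$ minimize $|D_k-L|$. Set

$$\sigma^2=\operatorname{Var}(S_{k_*}-S_{k_0})=nV+O(n^{0.7}),\qquad\mu=b-S_{k_0}.$$

For critical $k$, rotational symmetry represents $S_k-S_{k_0}$ as a sum of $k-k_0$ independent, identically distributed terms with bounded third moments. Its variance differs from $\sigma^2$ by $O(|D_k-D_{k_*}|)=O(|D_k-L|)$. On $A$, (5) therefore gives, for critical $n_j$,

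$$P_m(\imath_{n_j}<b-h_j\mid\mathbf Y^{k_0})=G(u_j+h_j)+O(n^{-1/2}).$$

The critical indices have total weight $O(w)$, and the other indicators in $H$ equal one. Lemma 2(b) shows that, on $A$,

$$\mathbb E_m[H\mid\mathbf Y^{k_0}]\ge\Lambda-S_{k_0}-O(\sqrt{\log n}).$$

Optional stopping and $\mathbb E_m[S_{k_0}^4]=O(n^{4/3})$ give $-\mathbb E_m[S_{k_0}1_A]=\mathbb E_m[S_\tau1\{\tau\le k_0\}]+o(1)$. With (8), we obtain

$$\mathbb E_m\big[D_\tau1\{\tau\le k_0\}+(H-\Lambda)1_A\big]\ge-O(\sqrt{\log n}).\tag{11}$$

**Step 5: The actual cost.** Work on $\mathcal G$, where $A$ coincides with $\{\tau>k_0\}$. If the decision is wrong and $\tau>k_0$, then $H-\Lambda\le w+sn^{0.6}\le D_\tau/2$. Hence $T\ge H-\Lambda+\alpha\tau/2$.

If the decision is correct, then $A$ occurs. The difference $H-T$ is at most the total weight $\Delta_j+s$ of the indices $J\le j<K$ with $\imath_{n_j}<b-h_j$. For each such index, $\tau$ and $n_j$ are critical, and there are two cases.

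*Case 1: $\imath_\tau\ge b-h_j$.* Then the event

$$F_j=\{\imath_k\ge b-h_j>\imath_{n_j}\text{ for some critical }k<n_j\}$$

occurs. By (9) and the bound on unit intervals,

$$P_m(F_j)\le\sum_{\text{critical }k<n_j}\zeta^{n_j-k}\,\mathbb E_m\big[e^{-(\imath_k-b+h_j)/2}1\{\imath_k\ge b-h_j\}\big]=O(n^{-1/2}).$$

The expected total weight of these indices is $O(\sqrt{\log n})$.

*Case 2: $\imath_\tau<b-h_j$.* Since $b-h=L-2\log n$, (G3) forces $h_j=0$. Thus $J\le j\le R$ and $\Delta_j\le R$. Condition (G2) forces $n_j-\tau<\log^2n$. These indices have total weight $O(R\log^2n)$, and they exist only on the event of a premature stop,

$$\mathcal P=\mathcal G\cap\{\hat W=W,\ J\le R,\ \tau\text{ critical},\ L-2\log n\le\imath_\tau<b\}.$$

Outside $\mathcal G$, the integrand of (7) is at least that of (11) minus $O(n)$. Define

$$\epsilon_1=P(W\text{ balanced},\ \hat W\ne W,\ \tau\ge n/2),\qquad\pi=P(W\text{ balanced},\ \mathcal P).$$

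Averaging over the messages and using (10) and (11) gives

$$\mathbb E\big[T-\Lambda1\{\hat W=W\}\big]\ge\frac{\alpha n}4\epsilon_1-O(R\log^2n)\,\pi-O(\sqrt{\log n}).\tag{12}$$

**Step 6: Premature stops cause errors.** Let $\mathcal M_k$ be the set of balanced messages for which $k$ is critical, and let $\delta=e^{-(B_0+1)\sqrt{\log n}}$. As in Forney's rule [18], we compare the decoded word with the sum over its competitors. Split $\mathcal P$ according to whether (6) holds at time $\tau$ with $\mathcal M=\mathcal M_\tau$.

Where (6) holds, apply Lemma 3 at each of the at most $R$ possible values of $\tau$. Where it fails, with $\tau=k$ and $\hat W=m$, we have

$$P_{\mathbf Y|\mathbf X}(\mathbf y^k|\mathbf x_m^k)\le\frac{e^t}\delta\sum_{m'\in\mathcal M_k\setminus\{m\}}P_{\mathbf Y|\mathbf X}(\mathbf y^k|\mathbf x_{m'}^k).$$

Integrate over these outputs, sum over $k$ and $m$, and divide by $M$. The sum on the right counts errors of balanced messages at times $k\ge n/2$. Therefore

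$$\pi\le\frac{R\,\delta\,e^{B_0\sqrt{\log n}}}{\sqrt n}+\frac{e^t}\delta\epsilon_1=e^{-\sqrt{\log n}}\big(n^{-1/4}\log^2n+n^{3/4}\epsilon_1\big).$$

It follows that $R\log^2n\cdot\pi\le o(1)+o(n)\epsilon_1$. Hence (12) implies (7), which gives the lower bound in (4). ∎

## V. Numerical Analysis

Numerical quadrature gives $\kappa\approx1.440$. For $\gamma=1$ (0 dB) and $c=1$, Theorem 3 reads, with rounded coefficients,

$$\log M^*=0.3466\,N-0.938\,N^{1/4}-0.721\log N+O(\sqrt{\log N}).$$

At $N=1000$, the second and third terms are about $5.3$ and $5.0$ nats, so they are of comparable size. The square-root term of fixed-length coding at $\epsilon=10^{-3}$ is about $60$ nats. These figures are only indicative, because we have not tracked the constant in the remainder. For a given finite $M$, the expectations in Theorem 2 can be estimated by simulating a single codeword.

## VI. Conclusions

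We derived a minimum distance achievability bound for VLSF codes with arbitrary decoding times and feedback cost. On the Gaussian channel, it strictly improves the bound of [1] when decoding starts at the second symbol. For a fixed positive cost and an expected energy constraint, it is optimal up to $O(\sqrt{\log l})$ nats.

This answers the scheduling question of [1] asymptotically. Decoding times whose density is proportional to the square root of the normal hazard rate are third-order optimal, even when the codebook and the decoder are also free. The exact order of the remainder remains open, as does the case of a cost that varies with $l$.

## Appendix A: Proof of Lemma 1

By the Markov property and induction on $k$, it suffices to show that $P(\Xi_{k-1}>a\mid\Xi_k=v)$ is nondecreasing in $v>a$, for $a>0$ and $k\ge2$.

Apart from constants and the factor $e^{-x/2}$, the density of $\Xi_{k-1}$ is $x^{-1/2}g(x)$ with $g$ nondecreasing. In the same sense, the last summand has density $f(x)=x^{-1/2}\cosh\sqrt{\nu x}$, where $\nu$ is its non-centrality. The conditional odds are $I_+(v)/I_-(v)$, where

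$$I_+(v)=\int_a^v\frac{g(x)}{\sqrt x}f(v-x)\,dx,\qquad I_-(v)=\int_0^a\frac{g(x)}{\sqrt x}f(v-x)\,dx.$$

With $t=\sqrt{\nu u}$, the function

$$\chi(u)=\frac{t\coth t-1}{2u}=\nu\sum_{i\ge1}\frac1{t^2+\pi^2i^2}$$

is nonincreasing. Since $(\log f)'(u)=(t\tanh t-1)/(2u)\le\chi(u)$, we have $(\log I_-)'(v)\le\chi(v-a)$.

Because $g$ is nondecreasing, $I_+$ is a nonnegative mixture over $a'\ge a$ of the functions $I_{a'}(v)=\int_{a'}^vx^{-1/2}f(v-x)\,dx$, set to zero for $v\le a'$. Put $u=v-a'$ and substitute $x=v-u\xi^2$. Then

$$I_{a'}(v)=2\int_0^1\omega\cosh(t\xi)\,d\xi,\qquad\omega=\Big(\frac u{a'+u(1-\xi^2)}\Big)^{1/2}.$$

The weight $\omega$ increases in both $u$ and $\xi$, and $\xi\tanh(t\xi)$ is nondecreasing in $\xi$. Chebyshev's association inequality gives

$$(\log I_{a'})'(v)\ge\frac t{2u}\cdot\frac{\int_0^1\omega\,\xi\sinh(t\xi)\,d\xi}{\int_0^1\omega\cosh(t\xi)\,d\xi}\ge\frac t{2u}\cdot\frac{\int_0^1\xi\sinh(t\xi)\,d\xi}{\int_0^1\cosh(t\xi)\,d\xi}=\chi(u)\ge\chi(v-a).$$

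Each $I_{a'}/I_-$ is therefore nondecreasing, and so is $I_+/I_-$. ∎

## Appendix B: Proof of Lemma 2

Let $f=-G'$ and $\psi=\sqrt{2sfG}$. Define $u_*=\mu-z_*\sigma<\mu$ by $f(u_*)=\sigma^{-2}\log\sigma$, so that $z_*^2/2=\log\sigma-\log\log\sigma+O(1)$. For every grid, normal tail bounds give

$$\int_0^{u_K}G=\mu+o(1),\qquad\int_{u_*}^{u_K}\psi=\kappa\sqrt{2s\sigma}+O(1).$$

In particular, $\sum_j(\Delta_j+s)G(u_j)=\mu+o(1)+\sum_j\Gamma_j$, where

$$\Gamma_j=sG(u_j)+\int_{u_j}^{u_{j+1}}(u_{j+1}-u)f(u)\,du=sG(u_j)+\tfrac12\omega_jI_j^2.$$

Here $I_j=\int_{u_j}^{u_{j+1}}\sqrt f$, and the last equality defines $\omega_j$. Also put

$$\psi_j=\int_{u_j}^{u_{j+1}}\psi,\qquad x_j=\log\frac{f(u_{j+1})}{f(u_j)},\qquad\eta_j=\frac{\Delta_j^2\log\sigma}{\sigma^2}.$$

Call an interval in $[u_*,u_K]$ *fine* if $\Delta_j^2f(\min(u_j,\mu))\le4s$. On a fine interval, $\eta_j=O(1)$, $x_j^2=O(\eta_j)$, and $\log f$ has bounded total variation. Moreover,

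$$\log\frac{f(u)}{f(u_j)}=\frac{x_j(u-u_j)}{\Delta_j}+O(\eta_j).$$

Expanding the two integrals shows that $\omega_j\asymp1$ and

$$\omega_j=\frac{1+x_j/3+O(\eta_j)}{(1+x_j/4+O(\eta_j))^2}=1-\frac{x_j}6+O(\eta_j).\tag{13}$$

Since $\int_{u_*}^\mu f^{-1/2}=O(\sigma^2/\log\sigma)$, the fine intervals satisfy

$$\sum_j\eta_j=O\Big(\frac{\log\sigma}{\sigma^2}\Big)\int_{u_*}^{u_K}f(\min(u,\mu))^{-1/2}du=O(1).\tag{14}$$

**Part (a).** Take $u_1=u_*$. Define the later points by

$$\int_{u_j}^{u_{j+1}}\sqrt{\frac f{2sG}}=1,$$

until $\mu+w_0$ is passed. The hazard rate $f/G$ is increasing, so the intervals with $j\ge1$ are fine. It is $O(\sqrt{\log\sigma}/\sigma)$ on this range, which gives the claims on $K$ and $\min_j\Delta_j$.

We have $\Gamma_0\le s+f(u_*)\sigma^2/z_*^2=O(1)$. For $j\ge1$, the construction gives $I_j^2\le2sG(u_j)$ and $\psi_j\ge2sG(u_{j+1})$. By (13),

$$\Gamma_j\le\psi_j+2s\big(G(u_j)-G(u_{j+1})\big)-\frac s6G(u_j)x_j+O(\eta_j).$$

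The differences telescope, and

$$\sum_{j\ge1}G(u_j)x_j=\int_{u_*}^{u_K}G\,(\log f)'+O(1)=\frac{z_*^2}2+O(1).$$

Summing and using (14) proves (a).

**Part (b).** We proceed in three stages.

*No shifts.* Suppose all $h_j$ are zero. Inserting a point raises the sum by at most $s$, so we may insert $u_*$ and $\mu$. Bisecting an interval of $[u_*,\mu]$ that is not fine changes the sum by at most $s-\Delta_j^2f(u_j)/4<0$. After finitely many bisections, all intervals in $[u_*,\mu]$ are fine.

The inequality of arithmetic and geometric means gives

$$\frac{sG(u_j)}{\omega_j}+\frac{\omega_jI_j^2}2\ge\sqrt{2sG(u_j)}\,I_j\ge\psi_j.$$

On $[u_*,\mu]$, (13) then yields $\Gamma_j\ge\psi_j-sx_j/6-O(\eta_j)$, and these $x_j$ sum to $z_*^2/2\le\log\sigma$. To the right of $\mu$, $f$ decreases, so $\omega_j\ge1$ and $\Gamma_j\ge\psi_j$. Elsewhere $\Gamma_j\ge0$. Summing and using (14) proves the bound.

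*Shifts only on intervals longer than $R$.* Consider a shifted interval with $f(u_j)\ge12s/R^2$. On $[u_j,u_j+R]$, $f$ varies by a factor $1+o(1)$. Remove the shift and insert the point $u_j+R/2$. This changes the sum by at most

$$s+\Delta_jf(u_j)(2h-R/6)\le0.$$

On any other shifted interval, removing the shift costs at most $2\Delta_jh\max_{[u_j,u_j+h]}f$. If $u_j\ge\mu-w_0$, the maximum is $O(R^{-2})$, and the total cost is $O(hw_0/R^2)=o(1)$. If $u_j<\mu-w_0$, the maximum is at most $\sigma^{-4}$, and the total cost is again $o(1)$. The first stage now applies.

*The general case.* Let $j_0=\lfloor R\rfloor$. We may assume $K>j_0+1$. If $G(u_{j_0}+h)\ge1/h$, the sum is at least $\mu-h-o(1)+sR/h$, which exceeds the claimed bound.

Otherwise, move every $u_j$ with $j>j_0$ to the right by $h$. The original sum equals a sum of the kind treated in the second stage, minus $hG(u_{j_0}+h_{j_0})$. The subtracted term is at most $1+h^2/\sigma\le2$. ∎

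## Appendix C: Proof of Lemma 3

Let $\rho=\gamma/(1+\gamma)$ and $\mathbf v_m(\mathbf y)=\mathbf x_m-\rho\mathbf y$. Completing the square gives

$$\imath_k(\mathbf x_m,\mathbf y)=kC+\frac{\Vert\mathbf x_m\Vert^2}{2\gamma}-\frac{\Vert\mathbf v_m(\mathbf y)\Vert^2}{2\rho}.\tag{15}$$

On $\mathcal S_m$ we have $\mathbf v_m=(1-\rho)\mathbf x_m-\rho\mathbf z$, so $\Vert\mathbf v_m\Vert^2=\rho n(1+o(1))$. By (15), $\Vert\mathbf v_m\Vert$ varies over $\mathcal S_m$ by a factor of at most $1+5(\log n)/n$.

*Many disjoint copies of $\mathcal S_m$.* The map $\mathbf y\mapsto\mathbf y-\eta\mathbf v_m(\mathbf y)/\rho$ multiplies $\mathbf v_m$ by $1+\eta$. Let $\eta$ range over the multiples of $6(\log n)/n$ in $[n^{-1/2},2n^{-1/2}]$. There are at least $\sqrt n/(7\log n)$ such values, and the corresponding images of $\mathcal S_m$ are disjoint. Call their union $\mathcal S'_m$.

Including the Jacobian, each map changes the logarithm of the $P_m$-density by

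$$k\log(1+\eta)+\frac\eta\rho\langle\mathbf z,\mathbf v_m\rangle-\frac{\eta^2\Vert\mathbf v_m\Vert^2}{2\rho^2}=\eta\Big(k-\Vert\mathbf z\Vert^2+\frac{\langle\mathbf x_m,\mathbf z\rangle}\gamma\Big)+O(1).$$

This is $O(\sqrt{\log n})$ on $\mathcal S_m$. Hence

$$P_m(\mathcal S'_m)\ge\sqrt n\,e^{-O(\sqrt{\log n})}P_m(\mathcal S_m).\tag{16}$$

*The copies have small total probability.* Fix $\mathbf y'$, and let all sums range over $\{m:\mathbf y'\in\mathcal S'_m\}$. Write

$$\mathbf v_m=\mathbf v_m(\mathbf y'),\qquad a_m=\frac{e^{\imath_k(\mathbf x_m,\mathbf y')}}M,\qquad a=\sum_ma_m.$$

For large $n$ we have $\Vert\mathbf v_m\Vert^2\le n$, and (15) gives $a_m\le e^{-\sqrt n/2}$. We claim that $a=O(\delta)$. To prove this, we may assume $a>\delta\ge1/n$.

As in Plotkin's bound, we use $\Vert\sum_ma_m\mathbf v_m\Vert^2\ge0$. It implies that some $m$ satisfies

$$\sum_{m'\ne m}a_{m'}\langle\mathbf v_m,\mathbf v_{m'}\rangle\ge-a_m\Vert\mathbf v_m\Vert^2\ge-ne^{-\sqrt n/2}.$$

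For this $m$, the point $\mathbf y'$ is the image of $\mathbf y=\mathbf y'+\vartheta\mathbf v_m\in\mathcal S_m$, where $0<\vartheta=\eta/(\rho(1+\eta))=O(n^{-1/2})$. By (6), (15), and Jensen's inequality,

$$\delta>\sum_{m'\ne m}a_{m'}\exp\Big(\vartheta\langle\mathbf v_m,\mathbf v_{m'}\rangle-\frac{\rho\vartheta^2\Vert\mathbf v_m\Vert^2}2\Big)\ge(a-a_m)\exp\Big(-\frac{\vartheta ne^{-\sqrt n/2}}{a-a_m}-O(1)\Big).$$

Since $a-a_m\ge a/2\ge1/(2n)$, the claim follows.

Integrating $a=O(\delta)$ against $q(\mathbf y')$ gives $M^{-1}\sum_{m\in\mathcal M}P_m(\mathcal S'_m)=O(\delta)$. Together with (16), this proves the lemma. ∎
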